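\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cF{\mathcal{F}}
\def\EG{\mathbb{E}_G}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\one{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Functional central limit theorem with mean-uncertainty in infinite dimensions: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Guo and Li proved a functional central limit theorem for real i.i.d.\ sequences with mean-uncertainty under sublinear expectation, centered by their conditional means. We extend it to infinite dimensions and find exact conditions in three settings. In a separable Banach space, it holds for every tight set of marginal laws with uniformly integrable squared norm if and only if the space has an equivalent $2$-smooth norm. For the empirical distribution function on $\R^d$, with the uniform norm and an arbitrary convex set of marginal laws, it holds if and only if the limiting $G$-Brownian motion has a tight and uniformly integrable version. No entropy, domination or continuity condition is assumed here. Finally, on a $\phi$-divergence ball of positive radius around an atomless law, it holds for all bounded measurable classes of VC type if and only if $\int_1^\infty du/(1+\phi(u))<\infty$. In particular, it holds on such $\chi^2$ balls and fails on such relative entropy balls.

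\section{Introduction}

Two classical theorems bear Donsker's name. One concerns partial sums, and the other concerns the empirical distribution function. The second is a central limit theorem (CLT) for the observations $\one\{X_i\le\cdot\}$, which take values in an infinite-dimensional space. This paper studies both theorems when the law of the observations is uncertain.

Given a set $\cP_0$ of probability measures, let $\cP$ consist of the laws under which the conditional distribution of each $X_i$, given the past $\cF_{i-1}$, lies in $\cP_0$. This is the canonical model of an i.i.d.\ sequence in the sense of Peng \cite{Peng}. Peng's CLT requires a zero mean. Guo and Li \cite[Theorem 3.1]{GL} removed this requirement as follows.

Let $\cP_0$ be a convex and weakly compact set of laws on $\R$ under which $x^2$ is uniformly integrable. Let $Z_n$ interpolate the sums $n^{-1/2}\sum_{i\le nt}(X_i-E_P[X_i|\cF_{i-1}])$. Then
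\begin{equation}\label{GL}
\lim_{n\to\infty}\sup_{P\in\cP}E_P[\vp(Z_n)]=\EG[\vp(B)]
\end{equation}
for every continuous $\vp$ of linear growth on $C([0,1])$. Here $B$ is the $G$-Brownian motion whose variance interval runs from the least to the greatest variance in $\cP_0$.

The functional limit theorems under sublinear expectation that we know of are finite-dimensional. Dolinsky et al.\ \cite{DNS} approximated $G$-expectations by discrete martingales. Zhang \cite{Zhang} found necessary and sufficient conditions for vectors with zero mean. Rates were obtained by Zhou et al.\ \cite{ZSG}, and for the terminal value by Krylov \cite{Kry} and Song \cite{Song}. Infinite-dimensional $G$-Brownian motions have been constructed by Ibragimov \cite{Ibr} and Li et al.\ \cite{LMSY}.

When does (\ref{GL}) hold in infinite dimensions? Mean-uncertainty cannot be avoided in this question: if every half-line has an unambiguous probability, then $\cP_0$ is a singleton. We give three answers.

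First, $\R$ may be replaced by a separable Banach space, with the hypotheses on $\cP_0$ unchanged, exactly when that space has an equivalent $2$-smooth norm (Theorem \ref{banach}). Convexity of $\cP_0$ is not needed. The classical condition of Hoffmann-J\o rgensen and Pisier \cite{HP}, type $2$, is not enough. The closest earlier result is Rosi\'nski's martingale CLT in smooth spaces under a single measure \cite{Ros}.

Our main result, Theorem \ref{main}, concerns the uniform norm, to which the first answer does not apply. Let $\cP_0$ be any convex set of laws on $\R^d$, and consider
$$\frac1{\sqrt n}\sum_{i\le nt}\big(\one\{X_i\le y\}-P(X_i\le y|\cF_{i-1})\big),\qquad t\in[0,1],\ y\in\R^d.$$
We prove that (\ref{GL}) holds for this process, uniformly in $(t,y)$, \emph{if and only if the limiting $G$-Brownian motion exists} in the sense of Definition \ref{def}. Under the moment condition of \cite{GL}, the convergence is joint with that of the partial sums. Thus the validity of the theorem depends only on the covariance sets. Unlike the Brownian bridge, the limit may fail to exist. The equivalence is false for general Vapnik--Chervonenkis (VC) classes (Example \ref{tree}).

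Third, let $\cP_0$ be a $\phi$-divergence ball of positive radius around an atomless law. Then the theorem holds for all bounded measurable classes of VC type exactly when $\int_1^\infty du/(1+\phi(u))<\infty$ (Theorem \ref{div}).

Under a single measure, conditionally centered empirical processes were studied by Levental \cite{Lev}, Nishiyama \cite{Nis} and Berti et al.\ \cite{BPR}. The entropy integrals commonly used for such processes are not necessary in our setting (Example \ref{loglog}). The model $\cP$ also appears in online learning. Block and Polyanskiy \cite{BP} treat divergence constraints, and Blanchard et al.\ \cite{BSR} characterize the sets $\cP_0$ that allow sublinear regret for all VC classes, a question at the scale of the law of large numbers.

As in Gin\'e and Zinn \cite{GZ}, the proof of the main theorem separates coarse and fine scales. A binary search, adapted from Littlestone \cite{Lit} and Ben-David et al.\ \cite{BPS}, shows that the limit controls a weighted depth of trees. This depth produces partitions, in the manner of Talagrand \cite{Tal}. Ordinary chaining along them would lose an unbounded factor. We avoid the loss by showing that different scales essentially use disjoint periods of time. At coarse scales we compare directly with the limit, using a Bellman function in Burkholder's style, mollified as in \cite{Kry}.

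Section 2 sets up the model and a general criterion. Section 3 treats Banach spaces, and Section 4 treats distribution functions. Divergence balls and examples are in Section 5. The comparison at coarse scales is proved in the Appendix.

\section{Function-indexed sums on canonical space}

\subsection{The model and its limit}

Let $S$ be a Polish space and $\cP_0$ a nonempty set of Borel probability measures on $S$. Let $\{X_i\}$ be the coordinates on $S^{\mathbb N}$, with natural filtration $\{\cF_i\}$. The set $\cP$ consists of the laws generated by Borel kernels with values in $\cP_0$. For $P\in\cP$, let $\mu_i$ be the $i$th kernel evaluated at $(X_1,\dots,X_{i-1})$, and put
$$\xi_i(h)=h(X_i)-\mu_i(h).$$
We also use this notation for \emph{predictable} functions $h_i$, that is, $\cF_{i-1}\otimes\mathcal B(S)$-measurable ones.

Let $H$ be an indexed family of Borel functions with a finite Borel envelope $\bar h$ such that
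\begin{equation}\label{ui}
\lim_{\lambda\to\infty}\sup_{\mu\in\cP_0}\mu\big((\bar h^2-\lambda)^+\big)=0 .
\end{equation}
Set $Z_n(k/n,h)=n^{-1/2}\sum_{i\le k}\xi_i(h)$ and interpolate linearly in time. Then $Z_n$, which depends on $P$, takes values in $\Omega_H=C([0,1];\ell^\infty(H))$. This space has the uniform norm $\|\cdot\|$ and canonical process $B$. Expectations of nonmeasurable quantities are outer expectations. We write $W_1$ for the Wasserstein distance, under which the Radon laws on $\Omega_H$ with finite first moment form a complete space.

For a finite $K\subset H$, let $\Theta_K$ be the closed convex hull of the covariance matrices of $(h)_{h\in K}$ under $\mu\in\cP_0$. Let $\cQ_K$ be the set of laws of continuous martingales starting at $0$ with $d\langle B\rangle_t/dt\in\Theta_K$. It is convex and $W_1$-compact. Let $\cQ$ be the set of Radon laws on $\Omega_H$ whose marginal on each finite $K$ belongs to $\cQ_K$.

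We use the following known result; see \cite[Theorem 3.3 and Remark 3.2]{Zhang}, and \cite{DHP}, \cite[Remark 3.6]{DNS} for the representation of the limit. Let $\{\eta_i\}$ be i.i.d.\ finite-dimensional vectors under a sublinear expectation $\hat{\mathbb E}$, with $\hat{\mathbb E}[\pm\eta_1]=0$ and $\hat{\mathbb E}[(|\eta_1|^2-\lambda)^+]\to0$. Let $\Theta$ be the compact convex set with support function $A\mapsto\hat{\mathbb E}[\langle A\eta_1,\eta_1\rangle]$. Then the sublinear expectation of a bounded continuous function of the normalized partial sum process converges to its largest expectation over continuous martingale laws with $d\langle B\rangle_t/dt\in\Theta$.

\begin{proposition}\label{finite}
If $K\subset H$ is finite, the laws of $Z_n|_K$, for $n\ge1$ and $P\in\cP$, are relatively $W_1$-compact. For every Lipschitz $\vp$ on $\Omega_K$,
$$\lim_{n\to\infty}\sup_{P\in\cP}E_P[\vp(Z_n|_K)]=\sup_{Q\in\cQ_K}E_Q[\vp]=:\EG[\vp].$$
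\end{proposition}

\begin{proof}
Let $g=(h)_{h\in K}$. By (\ref{ui}), the martingale differences $\xi_i(g)$ have bounded conditional variances and satisfy Lindeberg's condition uniformly in $P$. Aldous' criterion and Doob's inequality give the compactness. We may therefore take $\vp$ bounded, and the interpolation does not affect the limit.

For a Lipschitz function $\chi_n$ of $n$ vectors, define backwards
$$\chi_{i-1}(z_1,\dots,z_{i-1})=\sup_{\mu\in\cP_0}\int\chi_i\big(z_1,\dots,z_{i-1},g(x)-\mu(g)\big)\mu(dx).$$
Conditioning gives $E_P[\chi_n(\xi_1(g),\dots,\xi_n(g))]\le\chi_0$. All the $\chi_i$ are Lipschitz, so nearly optimal measures can be chosen constant on small cubes. These choices are Borel kernels, and hence the supremum over $P$ equals $\chi_0$. The recursion is Peng's definition of an i.i.d.\ sequence whose terms have the sublinear distribution $\chi\mapsto\sup_\mu\mu(\chi(g-\mu(g)))$. This distribution has zero mean and covariance set $\Theta_K$, so the result just quoted applies.
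\end{proof}

In particular, $\EG[\vp]$ does not change when $K$ is enlarged. The $G$-expectation of a supremum over infinitely many indices, such as $\EG[\|B\|]$, is defined as the supremum over finite subfamilies. For a finite partition $\alpha$ of $H$, put
$$\osc_\alpha(z)=\sup_{t\le1}\ \max_{A\in\alpha}\ \sup_{h,h'\in A}|z(t,h)-z(t,h')|.$$
Proposition \ref{finite} gives
\begin{equation}\label{lower}
\EG[\|B\|]\le\liminf_n\sup_PE_P[\|Z_n\|],\qquad
\EG[\osc_\alpha]\le\liminf_n\sup_PE_P[\osc_\alpha(Z_n)].
\end{equation}

\subsection{A criterion for convergence}

\begin{definition}\label{def}
The $G$-Brownian motion indexed by $H$ \emph{exists} if there is a $W_1$-compact set of Radon laws on $\Omega_H$ whose upper expectation equals $\EG$ on Lipschitz functions involving finitely many $h\in H$. The \emph{functional CLT holds} for $H$ if $\cQ$ is nonempty and $W_1$-compact, and
\begin{equation}\label{clt}
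\lim_{n\to\infty}\sup_{P\in\cP}E_P[\vp(Z_n)]=\sup_{Q\in\cQ}E_Q[\vp]
\end{equation}
for every continuous $\vp:\Omega_H\to\R$ of linear growth.
\end{definition}

The next proposition adapts the usual finite approximation argument. It involves the two conditions
\begin{align}
\inf_\alpha\limsup_n\sup_PE_P[\osc_\alpha(Z_n)]&=0,\label{A}\\
\inf_\alpha\EG[\osc_\alpha]&=0.\label{G}
\end{align}

\begin{proposition}\label{crit}
Each of the following statements implies the next: (\ref{A}); the functional CLT holds; the $G$-Brownian motion exists; (\ref{G}).
\end{proposition}

\begin{proof}
Assume (\ref{A}), and choose $\alpha_k$ for which the upper limit is at most $2^{-k}$. Let $\Pi_k:\Omega_H\to\Omega_H$ replace each index by a fixed representative of its cell, so that $\|z-\Pi_kz\|\le\osc_{\alpha_k}(z)$. A Radon law is carried by a separable set, on which the supremum defining $\osc_{\alpha_k}$ can be taken over countably many indices. Hence (\ref{lower}) gives $E_Q[\|B-\Pi_kB\|]\le2^{-k}$ for $Q\in\cQ$. Thus the closed set $\cQ$ is totally bounded, and so it is compact.

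Let $\vp$ be Lipschitz. Applying Proposition \ref{finite} to $\vp\circ\Pi_k$ and letting $k\to\infty$, we get
$$\sup_{Q\in\cQ}E_Q[\vp]\le\liminf_n\sup_PE_P[\vp(Z_n)].$$
Conversely, choose a subsequence and laws $P_n$ that realize the upper limit. By a diagonal argument, we may assume that the law of $\Pi_kZ_n$ under $P_n$ converges in $W_1$ to some $Q_k$, for every $k$. Since $W_1(Q_k,Q_l)\le2^{-k}+2^{-l}$, the $Q_k$ have a Radon limit $Q$, and $E_{P_n}[\chi(Z_n)]\to E_Q[\chi]$ for every Lipschitz $\chi$. The finite marginals of $Q$ are dominated by $\EG$. By the Hahn--Banach theorem they lie in the closed convex sets $\cQ_K$. Hence $Q\in\cQ$, and (\ref{clt}) holds for Lipschitz functions.

A continuous $\vp$ of linear growth lies between its inf- and sup-convolutions $\vp_m^-$ and $\vp_m^+$ with $m\|\cdot\|$. These are Lipschitz for large $m$, and $\vp_m^+-\vp_m^-\downarrow0$. Dini's theorem on $\cQ$ then gives (\ref{clt}).

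The second implication follows from Proposition \ref{finite}. For the third, compactness gives a finite set $F\subset\Omega_H$ with $E_Q[\operatorname{dist}(B,F)]\le\ve$ for all laws $Q$ in the compact set. Some finite partition has $\osc_\alpha\le\ve$ on $F$, and then $\EG[\osc_\alpha]\le3\ve$.
\end{proof}

\section{Functional central limit theorem in Banach spaces}

Let $S$ be a separable Banach space, let $H$ be the unit ball of its dual, and take $\bar h(x)=\|x\|$. Then $C([0,1];S)$ is a closed subspace of $\Omega_H$, and $Z_n$ interpolates the sums $n^{-1/2}\sum_{i\le nt}(X_i-E_P[X_i|\cF_{i-1}])$.

By Pisier's theorem \cite{Pis}, $S$ has an equivalent $2$-smooth norm if and only if, for some constant $C$,
\begin{equation}\label{type}
E\Big[\Big\|\sum_id_i\Big\|^2\Big]\le C\sum_iE[\|d_i\|^2]
\end{equation}
for all finite martingale difference sequences. Moreover, it suffices to test dyadic martingales, for which $d_i=\epsilon_ix_i(\epsilon_1,\dots,\epsilon_{i-1})$ with independent fair signs $\epsilon_i$.

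\begin{theorem}\label{banach}
If $S$ has an equivalent $2$-smooth norm, the functional CLT holds for every tight $\cP_0$ satisfying (\ref{ui}), and the laws in $\cQ$ are carried by $C([0,1];S)$. Otherwise there is a convex and weakly compact set $\cP_0$ of symmetric laws on a compact subset of $S$ for which $\sup_PE_P[\|Z_n\|]\to\infty$.
\end{theorem}

\begin{proof}
Assume (\ref{type}) and fix $\ve>0$. By tightness and (\ref{ui}), there is a Borel map $s:S\to S$ with finitely many values $x_1,\dots,x_N$ such that $\sup_\mu\int\|x-s(x)\|^2\mu(dx)\le\ve^2$. Partition $H$ so that $|h(x_l)-h'(x_l)|\le\ve/N$ within each cell, for all $l$. By (\ref{type}) and Doob's inequality, the sums formed from $X_i-s(X_i)$ have expected norm at most $C\ve$. The sums formed from $s(X_i)$ have oscillation at most
$$\frac\ve N\sum_{l\le N}\sup_t|Z_n(t,\one\{s=x_l\})|,$$
whose expectation is at most $2\ve$. This proves (\ref{A}). The assertion about $\cQ$ follows by applying (\ref{clt}) to the distance from $C([0,1];S)$.

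If (\ref{type}) fails, then for each $k$ there is a finite dyadic martingale with
$$E\Big[\sum_i\|x_i\|^2\Big]=4^{-k},\qquad E\Big[\Big\|\sum_i\epsilon_ix_i\Big\|^2\Big]\ge k .$$
Collect the points $\pm2^{-k}x/\|x\|$, where $x$ runs over the finitely many nonzero values of these $x_i$. Together with $0$, as $k$ varies, they form a compact set. Let $\cP_0$ consist of all symmetric laws on it. By (\ref{lower}), it suffices to show that $a=\EG[\|B\|]$ is infinite.

Suppose that $a<\infty$, and fix $k$. Let $M$ move as a one-dimensional Brownian motion times $2^{-k}x_1/\|x_1\|$ until its displacement is $\pm x_1$. This determines $\epsilon_1$. Continue with $x_2$, and so on, skipping zero vectors. Keep $M$ constant after the final time $\tau$. Then $E[\tau]=1$, the variable $M^*=\sup_t\|M_t\|$ is bounded, and all finite marginals of $M$ have covariance rates in $\Theta_K$.

The last property is preserved when we restart $M$ at the first time its norm reaches $\lambda$ and apply Brownian scaling. Markov's inequality therefore gives
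$$P(M^*>2\lambda,\ \tau\le\delta^2\lambda^2)\le a\delta\,P(M^*\ge\lambda).$$
Integrating against $2\lambda\,d\lambda$, as in Burkholder \cite{Bur}, we obtain $\frac14E[(M^*)^2]\le a\delta E[(M^*)^2]+\delta^{-2}$. With $\delta=1/(8a)$ this yields $k\le512a^2$, which is false for large $k$.
\end{proof}

For $S=\R$, the covariance set of the identity function is the interval from the least to the greatest variance in $\cP_0$. Thus Theorem \ref{banach} contains (\ref{GL}).

\section{Functional central limit theorem for distribution functions}

In this section $S$ is Polish, $\cP_0$ is convex, and $T=(T_1,\dots,T_d):S\to\R^d$ is Borel. Put
$$\mathbb Y=(-\infty,\infty],\qquad f_y=\one\{T_1\le y_1,\dots,T_d\le y_d\},\quad y\in\mathbb Y^d .$$
For an interval $I\subset\mathbb Y$, possibly a single point, let $I^\circ$ be $I$ without its least element, if it has one. Equivalently, $I^\circ$ is the union of the sets $(y,y']$ with $y<y'$ in $I$. If $y_r,y'_r\in I_r$ for every $r$, then
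\begin{equation}\label{slab}
|f_y-f_{y'}|^2=|f_y-f_{y'}|\le\sum_{r:\,y_r\ne y_r'}\one\{T_r\in I_r^\circ\}.
\end{equation}
Write $V_r(A)=\sup_{\mu\in\cP_0}\mu(T_r\in A)$.

\subsection{Search trees and partitions}

Fix $r$. A \emph{search tree} in $I$ is a finite ordered binary tree whose leaves are labelled, from left to right, by increasing points of $I$. The \emph{gap} of an inner vertex is $(y,y']$, where $y$ is the last leaf of its left subtree and $y'$ is the first leaf of its right subtree. The \emph{weight} of the tree is the minimum, over paths from the root to a leaf, of the sum of $V_r$ over the gaps on the path.

Let $D_r(I)$ be the supremum of these weights. Joining two trees at a new root shows that
\begin{equation}\label{growth}
D_r(I)\ge\min\big\{D_r(I\cap(-\infty,y]),\,D_r(I\cap[y',\infty])\big\}+V_r((y,y'])
\end{equation}
for $y<y'$ in $I$.

\begin{proposition}\label{search}
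Suppose that $\mu_0(T_r\in I^\circ)\le1/2$ for some $\mu_0\in\cP_0$. Write $B_t(y)=B(t,\one\{T_r\le y\})$. Then
$$\sqrt{D_r(I)}\le21\,\EG\Big[\sup_{y,y'\in I}|B_1(y)-B_1(y')|\Big].$$
\end{proposition}

\begin{proof}
We identify measures with their images under $T_r$. Fix a tree of weight $w>0$, and let $K$ be the family of indicators given by its leaves. We prove the following claim by induction on subtrees. If a subtree has weight at least $w\theta$, where $0\le\theta\le1$, then there are a continuous martingale $M$ on $[0,\theta]$ with covariance rates in $\Theta_K$, and a random leaf $y^*$ of the subtree, such that
$$E[M_\theta(y^*)]\ge\theta\sqrt w/21 .$$
The case of the whole tree with $\theta=1$ proves the proposition, because $E[M_1(y)]=0$ for a fixed leaf $y$.

For a single leaf, $\theta=0$. Otherwise let $\Gamma$ be the gap at the root and put $\theta_0=\min\{\theta,V_r(\Gamma)/w\}$. Both subtrees below the root have weight at least $w(\theta-\theta_0)$. If $\theta_0=0$, use either of them. If $\theta_0>0$, choose $\mu'\in\cP_0$ with $\mu'(\Gamma)\ge V_r(\Gamma)/2$, and set $\mu=(\mu'+\mu_0)/2\in\cP_0$. Then
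$$\mu(\Gamma)\ge w\theta_0/4,\qquad \mu(I^\circ)\le3/4 .$$

Run a Brownian motion with the covariance of $\mu$ for time $\theta_0$. Let $\Delta$ be the value of $M_{\theta_0}$ at the right endpoint of $\Gamma$ minus its value at the left endpoint. Continue in the right subtree if $\Delta>0$, and in the left subtree otherwise, using the induction hypothesis with independent noise. Denote by $y^+$ and $y^-$ the random leaves produced by these two continuations.

Gaussian regression gives, with $\sigma^2=\mu(\Gamma)(1-\mu(\Gamma))$,
$$E[M_{\theta_0}(y)\one\{\pm\Delta>0\}]=\pm\sqrt{\frac{\theta_0}{2\pi}}\,
\frac{\operatorname{Cov}_\mu(\one_{(-\infty,y]},\one_\Gamma)}{\sigma}.$$
Since $\Gamma\subset(y^-,y^+]\subset I^\circ$,
$$E[M_{\theta_0}(y^*)]=\sqrt{\frac{\theta_0}{2\pi}}\,\frac{\mu(\Gamma)}{\sigma}\,E\big[1-\mu((y^-,y^+])\big]
\ge\frac{\theta_0\sqrt w}{8\sqrt{2\pi}}\ge\frac{\theta_0\sqrt w}{21}.$$
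The continuation contributes at least $(\theta-\theta_0)\sqrt w/21$. This proves the claim.
\end{proof}

\begin{proposition}\label{part}
Let $D_r(I)<\infty$ and $\delta>0$. Then $I$ has a finite partition into intervals $A$, with integers $k(A)\ge0$, such that
$$V_r(A^\circ)\le\delta,\qquad D_r(A)\le D_r(I)-k(A)\delta,$$
and at most $2^k$ cells have $k(A)=k$. In particular, there are at most $2^{1+D_r(I)/\delta}$ cells.
\end{proposition}

\begin{proof}
Put $D=D_r(I)$ and
\begin{align*}
I_-&=\{y\in I:D_r(I\cap(-\infty,y])<D-\delta\},\\
I_+&=\{y\in I\setminus I_-:D_r(I\cap[y,\infty])<D-\delta\}.
\end{align*}
These are an initial and a final segment of $I$. Since trees are finite, each of them is empty or has $D_r\le D-\delta$. Let $I_0$ be the remaining interval. For $y<y'$ in $I_0$, (\ref{growth}) gives $V_r((y,y'])\le\delta$. Hence $V_r(I_0^\circ)\le\delta$.

Keep $I_0$, if it is nonempty, as a cell with $k=0$. Repeat the construction in the nonempty sets among $I_-$ and $I_+$, increasing $k$ by one. The process ends because $D_r$ is nonnegative and drops by at least $\delta$ in each round.
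\end{proof}

\subsection{Maximal inequalities}

We first record a standard consequence of the exponential martingale inequality.

\begin{proposition}\label{exp}
For each $b$ in a finite set, let $(h_i^b)_{i\le n}$ be predictable functions bounded by $1$. Let $\sum_be^{-\ell(b)}\le1$ and $0<\lambda\le1$. Then there is a random variable $\zeta\ge0$ with $E_P[\zeta]\le2$ such that, simultaneously for all $b$,
$$\max_{k\le n}\Big|\sum_{i\le k}\xi_i(h^b_i)\Big|\le2\lambda\sum_{i\le n}\mu_i\big((h_i^b)^2\big)+\frac{\ell(b)+\zeta}{\lambda}.$$
\end{proposition}

\begin{proof}
We have $e^x\le1+x+2x^2$ for $|x|\le2$. Hence the exponentials of $\pm\lambda\sum_{i\le k}\xi_i(h_i^b)-2\lambda^2\sum_{i\le k}\mu_i((h_i^b)^2)$ are supermartingales. By the maximal inequality and a union bound, the least admissible $\zeta$ satisfies $P(\zeta>u)\le2e^{-u}$.
\end{proof}

Now let $1\le p<q$ be integers. For each $r$, let $\alpha^r_p,\dots,\alpha_q^r$ be successively finer finite partitions of $\mathbb Y$ into intervals. Each cell, at each level, carries a marked point of that cell and a number $\ell(A)$. Assume that
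\begin{equation}\label{cells}
V_r(A^\circ)\le2^{-j}\quad(A\in\alpha_j^r),\qquad\sum_{A\in\alpha_j^r}e^{-\ell(A)}\le1 .
\end{equation}
Let $A_j^r(y)$ be the cell of $\alpha_j^r$ containing $y_r$, and let $\pi_jy$ be the vector of the marked points of $A_j^1(y),\dots,A_j^d(y)$.

Ordinary chaining would give a bound involving $\sum_j\sqrt{2^{-j}\ell(A_j^r(y))}$. The next inequality moves the square root outside the sum.

\begin{proposition}\label{block}
Assume (\ref{cells}), and let $L$ satisfy
\begin{equation}\label{L}
q^22^{-p}\le L,\qquad4^qL\le n,\qquad\sum_{j=p}^q2^{-j}\ell(A_j^r(y))\le L\quad\text{for all }r,y .
\end{equation}
Then, for every $P\in\cP$,
\begin{equation}\label{b1}
E_P\Big[\sup_{t,y}|Z_n(t,f_{\pi_qy}-f_{\pi_py})|\Big]\le17d\sqrt L .
\end{equation}
If also $n<4^{q+1}L$, then
\begin{equation}\label{b2}
E_P\Big[\sup_{t,y}|Z_n(t,f_y-f_{\pi_qy})|\Big]\le11d\sqrt L .
\end{equation}
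\end{proposition}

\begin{proof}
\emph{Step 1: activation times.} For $A\in\alpha^r_j$, let
$$\tau(A)=\min\Big\{i\le n:\ \sum_{k\le i}\mu_k(T_r\in A^\circ)>n2^{-q}\Big\},$$
with $\tau(A)=n+1$ if there is no such $i$. We say that $A$ is \emph{active} at time $i$ if $\tau(A)\le i$. This event belongs to $\cF_{i-1}$.

The cells of $\alpha_j^r$ are disjoint, so fewer than $2^q$ of them become active by time $n$. Number these cells $1,2,\dots$ in order of activation, breaking ties from left to right. Give all other cells the number $0$. The cells active at time $i$, and their numbers, are $\cF_{i-1}$-measurable.

\emph{Step 2: a chain depending on time.} Fix $y$ and put $\tau_j^r=\tau(A_j^r(y))$. These times are nondecreasing in $j$, because the cells are nested and the threshold is the same at every level. Let $e_i^r$ be the largest $j\in(p,q]$ with $\tau^r_j\le i$, or $p$ if there is none.

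For $p\le j\le q$, let $y_i^{(j)}$ be the point whose $r$th coordinate is the marked point of $A^r_{j\vee e_i^r}(y)$. Put $y_i^{(p-1)}=\pi_py$ and
$$h_{j,i}=f_{y_i^{(j)}}-f_{y_i^{(j-1)}}.$$
Then $\sum_{j=p}^qh_{j,i}=f_{\pi_qy}-f_{\pi_py}$ for every $i$.

By (\ref{slab}), $\mu_i(h_{p,i}^2)\le d2^{-p}$. For $j>p$, the $r$th coordinates of $y_i^{(j)}$ and $y_i^{(j-1)}$ can differ only when $i<\tau_j^r$, and both lie in $A_{j-1}^r(y)$. Splitting time at $\tau_{j-1}^r$, we obtain
$$\sum_{i\le n}\mu_i(h_{j,i}^2)\le\sum_{r\le d}\Big(n2^{-q}+2^{1-j}(\tau_j^r-\tau_{j-1}^r)\Big).$$
After multiplication by $2^j$, the differences of times telescope. Thus, for every $y$,
\begin{equation}\label{var}
\sum_{j=p}^q2^j\sum_{i\le n}\mu_i(h_{j,i}^2)\le5dn .
\end{equation}

\emph{Step 3: counting the links.} Let $\sigma_l^r$ be the number of the cell $A_l^r(y)$, for $p<l\le q$ and $r\le d$. The array $\sigma$ lies in a deterministic set with at most $e^{dq^2}$ elements.

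We can compute $h_{j,i}$ from $\cF_{i-1}$ and the label
$$b=\big(\sigma,A_j^1(y),\dots,A_j^d(y)\big).$$
Indeed, $e_i^r$ is the largest $l$ for which $\alpha_l^r$ has an active cell numbered $\sigma_l^r$, or $p$ if there is none. In the first case that cell is $A^r_{e_i^r}(y)$. The cells at levels up to $j$ are determined by $A_j^r(y)$. For every fixed label $b$, whether or not it comes from a point $y$, this rule defines predictable functions bounded by $1$.

Apply Proposition \ref{exp} to these functions, with
$$\ell(b)=dq^2+\sum_r\ell(A_j^r),\qquad\lambda=2^j\sqrt{L/n}\le1 ,$$
and call the resulting variable $\zeta_j$. For each $y$, use the labels that it produces and sum over $j$. By (\ref{var}) and (\ref{L}),
$$\max_{k\le n}\Big|\sum_{i\le k}\xi_i(f_{\pi_qy}-f_{\pi_py})\Big|
\le10d\sqrt{nL}+\sqrt{\frac nL}\Big(3dL+\sum_{j=p}^q2^{-j}\zeta_j\Big).$$
The last sum does not depend on $y$ and has expectation at most $4\cdot2^{-p}\le4L$. This proves (\ref{b1}).

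\emph{Step 4: the remainder.} Put $u_r=\one\{T_r\in A_q^r(y)^\circ\}$. By (\ref{slab}),
$$|\xi_i(f_y-f_{\pi_qy})|\le\sum_r\big(\xi_i(u_r)+2\cdot2^{-q}\big).$$
Apply Proposition \ref{exp} with $\lambda=1$ to the cells of $\alpha_q^r$, noting that $\ell(A)\le2^qL$. The left side of (\ref{b2}) is then at most $dn^{-1/2}(4n2^{-q}+2^qL+2)$. Since $2^qL\ge1$ and $2^q\le\sqrt{n/L}<2^{q+1}$, this is at most $11d\sqrt L$.
\end{proof}

\subsection{The necessary and sufficient condition}

\begin{theorem}\label{main}
Let $\cP_0$ be convex. Let $g_1,\dots,g_k$, with $k\ge0$, be Borel functions whose squares are uniformly integrable under $\cP_0$, and let
$$H=\{g_1,\dots,g_k\}\cup\{f_y:y\in\mathbb Y^d\}.$$
The following are equivalent:
\begin{enumerate}
\item[(i)] the functional CLT holds for $H$;
\item[(ii)] the $G$-Brownian motion indexed by $H$ exists;
\item[(iii)] $\inf_\alpha\EG[\osc_\alpha]=0$.
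\end{enumerate}
Moreover, when $k=0$, whether or not these conditions hold,
\begin{equation}\label{two}
\EG[\|B\|]\le\liminf_n\sup_{P\in\cP}E_P[\|Z_n\|]\le\limsup_n\sup_{P\in\cP}E_P[\|Z_n\|]\le Cd\,\EG[\|B\|],
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
By Proposition \ref{crit} and (\ref{lower}), it remains to prove that (iii) implies (\ref{A}), and to prove the last inequality in (\ref{two}). Each $g_l$ can be given its own cell, so we assume that $k=0$.

Fix $\mu_0\in\cP_0$. Call a partition $\beta$ of $\mathbb Y^d$ a \emph{grid} if it is a product of finite interval partitions $\beta^1,\dots,\beta^d$ such that $\mu_0(T_r\in A^\circ)\le1/2$ for all $A\in\beta^r$. Splitting each coordinate into $(-\infty,m_r)$ and $[m_r,\infty]$, where $m_r$ is a median of $T_r$ under $\mu_0$, gives a grid $\beta_0$.

\emph{Step 1: reduction to $n^{o(1)}$ indices.} Let $\beta$ be a grid with $a=\EG[\osc_\beta]<\infty$. For $A\in\beta^r$, the functions $\one\{T_r\le u\}$, $u\in A$, are obtained by setting the other coordinates of $y$ equal to $\infty$. They therefore belong to one cell of $\beta$, and Proposition \ref{search} gives
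$$D_r(A)\le\kappa:=(21a)^2 .$$
Fix $L>6\kappa$. For large $n$, define integers $q_1>q_2>q_3$ by
$$4^{q_1}L\le n<4^{q_1+1}L,\qquad q_2=\lceil3\log_2q_1\rceil,\qquad q_3=\lceil3\log_2q_2\rceil .$$
They tend to infinity, and
$$q_1^22^{-q_2}\to0,\qquad q_2^22^{-q_3}\to0,\qquad 2^{q_3}=O((\log\log n)^3).$$

Apply Proposition \ref{part} with $\delta=2^{-q_3}$ to each cell of $\beta^r$. This gives a partition $\alpha^r_{q_3}$ with
$$|\alpha_{q_3}^r|\le|\beta^r|\,2^{1+\kappa2^{q_3}}=n^{o(1)}.$$
Give its cells the value $\ell=\log|\alpha^r_{q_3}|$. For $q_3<j\le q_1$, obtain $\alpha_j^r$ by applying Proposition \ref{part} with $\delta=2^{-j}$ to each $A\in\alpha_{j-1}^r$. For a new cell $A'\subset A$, put $\ell(A')=\ell(A)+2k(A')+1$. Since $\sum_{m\ge0}2^me^{-2m-1}\le1$, condition (\ref{cells}) holds.

Along the cells $A_j=A_j^r(y)$ we have $2^{-j}k(A_j)\le D_r(A_{j-1})-D_r(A_j)$. Hence, uniformly in $y$,
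$$\sum_{j=q_3}^{q_1}2^{-j}\ell(A_j)\le2^{1-q_3}\log|\alpha^r_{q_3}|+\sum_{j=q_3+1}^{q_1}2^{1-j}\big(2k(A_j)+1\big)\le6\kappa+o(1).$$
For large $n$, Proposition \ref{block} therefore applies with $(p,q)=(q_3,q_2)$ and with $(p,q)=(q_2,q_1)$. Using (\ref{b1}) twice and (\ref{b2}) once, we get
\begin{equation}\label{fine}
\sup_PE_P\Big[\sup_{t,y}|Z_n(t,f_y-f_{\pi_{q_3}y})|\Big]\le45d\sqrt L .
\end{equation}

\emph{Step 2: comparison with the limit.} The family $K_n=\{f_{\pi_{q_3}y}\}$ has $n^{o(1)}$ members, and $\pi_{q_3}$ maps each cell of $\beta$ into itself. Apply Proposition \ref{comp} to $K_n$, with the seminorm given by the largest difference within a cell of $\beta$. Its error term tends to zero. Combining this with (\ref{fine}) and letting $L\downarrow6\kappa$, we obtain
\begin{equation}\label{key}
\limsup_n\sup_PE_P[\osc_\beta(Z_n)]\le90d\sqrt{6\kappa}+12a\le Cd\,\EG[\osc_\beta].
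\end{equation}
For (\ref{two}), we may assume that $\EG[\|B\|]<\infty$. Take $\beta=\beta_0$, so that $a\le2\EG[\|B\|]$, and argue in the same way with the maximum norm in Proposition \ref{comp}.

\emph{Step 3: grids suffice.} Assume (iii), and choose $\alpha$ with $\EG[\osc_\alpha]\le\ve$. Then $\EG[\|B\|]<\infty$. By Proposition \ref{search}, $D_r$ is finite on the cells of $\beta_0^r$. By Proposition \ref{part}, for every $\delta>0$ there is a grid $\beta$ with $V_r(A^\circ)\le\delta$ for all $r$ and all $A\in\beta^r$.

For each pair of cells of $\alpha$ that meet a common cell of $\beta$, fix indices $y$ and $y'$, one from each, in such a common cell. By (\ref{slab}) and Doob's inequality,
$$\EG\Big[\sup_t|B(t,f_y)-B(t,f_{y'})|\Big]\le2\sqrt{d\delta}.$$
Any two indices in one cell of $\beta$ can be joined through one of these pairs. Thus
$$\EG[\osc_\beta]\le2\ve+2|\alpha|^2\sqrt{d\delta},$$
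which is at most $3\ve$ for small $\delta$. Now (\ref{key}) gives (\ref{A}).
\end{proof}

\begin{remark}
Take $S=\R$ and $g_1(x)=x$. If $T$ is constant, (iii) is trivial and we recover (\ref{GL}). If $T(x)=x$, the theorem says exactly when (\ref{GL}) holds jointly with the whole sequential empirical process.
\end{remark}

\section{Applications and examples}

\subsection{Application: divergence balls}

Let $\nu$ be an atomless probability measure on $S$. Let $\phi:[0,\infty)\to[0,\infty)$ be convex with $\phi(1)=0$, and let $c>0$. Consider the convex set
$$\cP_0=\Big\{\mu\ll\nu:\ \int\phi\Big(\frac{d\mu}{d\nu}\Big)d\nu\le c\Big\}.$$
We call $H$ a \emph{bounded measurable class of VC type} if it has the following three properties. Its members are bounded by $1$. Each member is a pointwise limit of a sequence from a fixed countable subclass. For some $A$ and $v$, its $\delta$-covering numbers in $L^2(\eta)$ are at most $(A/\delta)^v$, for all probability measures $\eta$ and $0<\delta\le1$. The class $\{f_y\}$ is an example.

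\begin{theorem}\label{div}
If
\begin{equation}\label{osg}
\int_1^\infty\frac{du}{1+\phi(u)}<\infty,
\end{equation}
then the functional CLT holds for every bounded measurable class of VC type. If (\ref{osg}) fails, then for every Borel $T:S\to\R$ with a continuous distribution function under $\nu$,
$$\sup_{P\in\cP}E_P\Big[\sup_{t,y}|Z_n(t,\one\{T\le y\})|\Big]\to\infty .$$
\end{theorem}

\begin{proof}
The function $\psi(u)=\phi(u)/u$ is nondecreasing on $[1,\infty)$.

Suppose first that (\ref{osg}) fails. If $\nu(A)=s>0$ and $0\le w\le1$, convexity shows that $(1-w)\nu+w\nu(\cdot|A)$ has divergence at most $w(\psi(1/s)+\phi(0))$. Hence
\begin{equation}\label{cap}
\sup_{\mu\in\cP_0}\mu(A)\ge\frac{c}{c+\phi(0)+\psi(1/s)}.
\end{equation}
Take a compact interval $I$ with $\nu(T\in I)=1/3$, and carry out the middle-thirds construction in $I$, measuring length by the law of $T$. Its finite stages give search trees whose gaps at successive depths have masses $3^{-2},3^{-3},\dots$. Thus
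$$D_1(I)\ge\sum_{k\ge2}\frac c{c+\phi(0)+\psi(3^k)}=\infty$$
by the integral test. Proposition \ref{search} with $\mu_0=\nu$, together with (\ref{lower}), gives the assertion.

Now assume (\ref{osg}). Choose predictable densities $\rho_i=d\mu_i/d\nu$. Below, $C$ depends only on $A$, $v$ and $c$.

\emph{Step 1: bounded densities.} Let $m$ be a positive integer and let $F_i\subset\{\rho_i\le m\}$ be predictable sets. We claim that, for $0<\delta\le1/2$,
\begin{equation}\label{smooth}
E_P\Big[\max_{k\le n}\sup_{\|h-h'\|_{L^2(\nu)}<\delta}\Big|\sum_{i\le k}\xi_i((h-h')\one_{F_i})\Big|\Big]
\le C\Big(\delta\sqrt{mn\log\tfrac1\delta}+\log\tfrac1\delta\Big).
\end{equation}
The argument is the rejection sampling of \cite{HRS,BDGR}, written in terms of the convex order $\preceq$.

By monotone convergence, it suffices to consider a finite vector $g$ of differences $h-h'$. Fix $\mu=\rho\nu$ and $F\subset\{\rho\le m\}$ with $w=\mu(F)>0$. Let $W=g(X)\one_F(X)$, where $X$ has law $\mu$. Symmetrization gives $W-E[W]\preceq2\epsilon W$, with an independent fair sign $\epsilon$.

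Let $R=\sum_{l\le m}\epsilon_lg(Y_l)$, with independent fair signs and independent $Y_l$ of law $\nu$. Accept $Y_l$ with probability $(\rho\one_F)(Y_l)/m$. Let $R'$ be the first accepted term of $R$, or $0$ if there is none. Then $R'\preceq R$. Some term is accepted with probability $w'=1-(1-w/m)^m\in[w/2,w]$. So $R'$ has the law of $\epsilon W$ times an independent Bernoulli variable of mean $w'/w\ge1/2$. By Jensen's inequality $\frac12\epsilon W\preceq R'$, and hence
$$W-E[W]\preceq4R .$$

The law of $R$ does not depend on $\mu$ or $F$. Since the largest norm of a partial sum is a convex function of the increments, we may replace the increments, from the last to the first, by independent copies of $4R$. L\'evy's inequality removes the maximum over $k$. It remains to use the standard bound of Gin\'e and Guillou \cite[Proposition 2.1]{GG}: for a bounded class of VC type whose members have $L^2(\nu)$-norm at most $\delta$,
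$$E\Big[\sup_f\Big|\sum_{l\le N}\epsilon_lf(Y_l)\Big|\Big]\le C\Big(\delta\sqrt{N\log\tfrac1\delta}+\log\tfrac1\delta\Big).$$
Taking $N=mn$ proves (\ref{smooth}).

\emph{Step 2: layers of the density.} Put $u_j=2^{2^j}$ and $\psi_j=\psi(u_{j-1})$. By (\ref{osg}) and condensation, the series with terms $2^j/\psi_j$ converges from some index on. Given $\ve>0$, choose $J$ such that
$$\sum_{j>J}\frac{2^j}{\psi_j}\le\ve^2,\qquad\sum_{j>J}\sqrt{\frac{2^j}{u_j}}\le\ve .$$
Let $F_{i,J}=\{\rho_i\le u_J\}$ and $F_{i,j}=\{u_{j-1}<\rho_i\le u_j\}$ for $j>J$. Write $Z_n=\sum_{j\ge J}Z_n^j$, where $Z_n^j$ is formed from the increments $\xi_i(h\one_{F_{i,j}})$. With $w_j=n^{-1}\sum_iE_P[\mu_i(F_{i,j})]$, the divergence constraint gives
$$\sum_{j>J}\psi_jw_j\le c .$$

Let $j>J$. If $\ve\psi_j>\sqrt n$, we simply use $E_P[\|Z_n^j\|]\le2\sqrt n\,w_j\le2\ve\psi_jw_j$. Otherwise take a net of $H$ in $L^2(\nu)$ with radius less than $1/u_j$ and log-cardinality at most $C2^j$. Apply Proposition \ref{exp} to the net with $\lambda=\ve\psi_j/\sqrt n$. Apply (\ref{smooth}) to the approximation errors with $m=u_j$ and $\delta=1/u_j$. Since $2^j/\sqrt n\le2^j/(\ve\psi_j)$, this gives
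$$E_P[\|Z_n^j\|]\le2\ve\psi_jw_j+\frac{C2^j}{\ve\psi_j}+C\sqrt{\frac{2^j}{u_j}} .$$
Altogether $\sum_{j>J}E_P[\|Z_n^j\|]\le C\ve$, uniformly in $n$ and $P$.

Finally, partition $H$ into finitely many sets of $L^2(\nu)$-diameter less than $\delta$. By (\ref{smooth}),
$$\limsup_n\sup_PE_P[\osc_\alpha(Z_n^J)]\le C\delta\sqrt{u_J\log(1/\delta)},$$
which tends to zero with $\delta$. This proves (\ref{A}).
\end{proof}

\subsection{Examples}

\begin{example}\label{loglog}
Let $\nu$ be the uniform law on $[0,1]$. The functional CLT for the empirical distribution function holds on every $\chi^2$ ball around $\nu$, where $\phi(u)=(u-1)^2$. It fails on every relative entropy ball of positive radius, where $\phi(u)=u\log u-u+1$. If
$$\phi(u)\asymp u\log u\,(\log\log u)^\gamma\qquad(u\to\infty),$$
it holds exactly when $\gamma>1$.
\end{example}

The relative entropy ball satisfies all the hypotheses of (\ref{GL}), and each of its members satisfies Donsker's theorem. The failure comes only from the adaptive choice of laws. For the last family, let $N(\delta)$ be the covering number of the half-lines in the norm $\sup_\mu\|\cdot\|_{L^2(\mu)}$. By (\ref{cap}), $\log N(\delta)$ is at least of order $\delta^{-2}(\log1/\delta)^{-\gamma}$. Thus the entropy integral $\int_0\sqrt{\log N(\delta)}\,d\delta$ diverges for $1<\gamma\le2$, although the theorem holds.

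The next example shows that the orthants in Theorem \ref{main} cannot be replaced by an arbitrary VC class.

\begin{example}\label{tree}
Let $\cP_0$ be the convex and weakly compact set of laws on $[0,1]^2$ whose second marginal is uniform. There is a class of sets of VC dimension one whose $G$-Brownian motion is identically zero, although $\|Z_n\|=\sqrt n$ under some $P\in\cP$.
\end{example}

To see this, let $\iota$ be a Borel injection from the set of finite sequences in $[0,1]$ into $[0,1]$. For $u=(u_1,\dots,u_k)$, put
$$A_u=\{(\iota(u_1,\dots,u_{i-1}),u_i):1\le i\le k\}.$$
These sets are the paths from the root in a tree, so they shatter no pair of points. Each is null for every $\mu\in\cP_0$, so all covariance sets are $\{0\}$. Now let $U_i$ be independent uniform variables and $X_i=(\iota(U_1,\dots,U_{i-1}),U_i)$. The law of this sequence belongs to $\cP$, and $A_{(U_1,\dots,U_n)}$ contains all of $X_1,\dots,X_n$.

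\section*{Appendix: Comparison with $G$-Brownian motion in growing dimension}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{equation}{0}

\begin{proposition}\label{comp}
Let $K$ be a family of $N$ indicator functions. Let $|\cdot|$ be a seminorm on $\R^N$ with $|x|\le2\|x\|_\infty$, and put $a=\EG[\sup_t|B_t|]$, where $B$ is indexed by $K$. Then, with $Z_n$ restricted to $K$,
$$\sup_{P\in\cP}E_P\Big[\sup_t|Z_n(t)|\Big]\le12a+30\Big(\frac{N^2}{\sqrt n}\Big)^{1/3}.$$
\end{proposition}

\begin{proof}
Consider continuous martingales $M$ on $[0,\infty)$ with $M_0=0$ and covariance rates in $\Theta_K$, together with bounded stopping times $\tau$. Conditionally on $\{\tau>k\}$, the law of $(M_{k+t}-M_k)_{t\le1}$ belongs to $\cQ_K$. Hence
$$E[|M_\tau|]\le a\sum_{k\ge0}P(\tau>k)\le a(1+E[\tau]).$$
It follows that the function
$$U(x)=\sup_{M,\tau}E\big[|x+M_\tau|-a\tau\big]$$
satisfies $|x|\le U(x)\le|x|+a$. Also $U(x)-U(x')\le|x-x'|$.

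Let $\gamma$ be a standard Gaussian vector. For $\Sigma\in\Theta_K$ and $s>0$,
\begin{equation}\label{dpp}
E[U(x+\sqrt s\,\Sigma^{1/2}\gamma)]\le U(x)+as .
\end{equation}
Indeed, run a Brownian motion with covariance $\Sigma$ for time $s$, and then continue with a nearly optimal pair $(M,\tau)$. Since $U$ is Lipschitz, finitely many pairs suffice on a large ball. Outside the ball stop at once, at a loss of at most $a$. Letting the ball grow gives (\ref{dpp}).

Put $\eta=(N^2/\sqrt n)^{1/3}$, $\rho=\eta/\sqrt N$ and $U_\rho(x)=E[U(x+\rho\gamma)]$. The smooth function $U_\rho$ differs from $U$ by at most $2\eta$. It also satisfies (\ref{dpp}), and letting $s\to0$ gives
$$\tfrac12\operatorname{tr}(\Sigma D^2U_\rho)\le a\qquad(\Sigma\in\Theta_K).$$
If $\|z\|_\infty\le1$, put one derivative on $U$ and two on the Gaussian density. This bounds the third derivative of $U_\rho$ in the direction $z$, in absolute value, by $2N/\rho^2$.

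The vector $\xi_i=(\xi_i(h))_{h\in K}$ has $\|\xi_i\|_\infty\le1$, conditional mean zero and conditional covariance in $\Theta_K$. By Taylor's formula,
$$E_P[U_\rho(x+\xi_i/\sqrt n)\,|\,\cF_{i-1}]\le U_\rho(x)+\frac an+\frac{N}{3\rho^2n^{3/2}}=U_\rho(x)+\frac{a+\eta/3}{n}.$$
Summing from any stopping time $\sigma\le n$, we obtain
$$E_P\big[\,|Z_n(1)-Z_n(\sigma/n)|\ \big|\ \cF_\sigma\big]\le b:=2a+5\eta .$$

Let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first $i\in(\sigma_k,n]$ with $|Z_n(i/n)-Z_n(\sigma_k/n)|>2b$, or $\infty$ if there is none. Doob's maximal inequality gives $P(\sigma_k\le n)\le2^{-k}$. A single step has seminorm at most $2/\sqrt n\le b$, so the process moves by at most $3b$ in each of these stretches. Therefore
$$E_P\Big[\sup_t|Z_n(t)|\Big]\le3b\sum_{k\ge0}2^{-k}=6b .\qedhere$$
\end{proof}

\end{document}
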